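# Top-$p$ Temporal Difference Distillation without the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Distilling a language model is an imitation learning problem whose action space is the whole vocabulary. Yu, Li and Zhang (2025) shrink this space to the teacher's top-$p$ tokens. Assuming that the teacher is optimal, they show that the optimal soft $Q$-function moves by at most $\frac{\gamma}{1-\gamma}\log\frac1p$. We remove the horizon factor and relax the assumption. After $k$ randomly chosen, reweighted tail tokens are added to each candidate set, the sub-optimality is $O((1-p)/k)$. This holds for every discount factor, every vocabulary size, and every reward whose optimal logits are within a constant of the teacher's. We also show that one fixed reduced MDP approximates any $N$ such rewards to error $O(\sqrt{(1-p)\log(2N)/k})$ at all states simultaneously. Lower bounds show that both approximation rates are optimal.

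## 1 Introduction

Large language models are expensive to serve, and knowledge distillation (Hinton et al. 2015; Kim and Rush 2016) is the usual way to obtain cheaper ones. Since text is generated token by token, distillation is a form of imitation learning. Inverse reinforcement learning (IRL) and its temporal difference (TD) variants therefore apply (Ziebart et al. 2008; Garg et al. 2021). Their difficulty is that each Bellman backup ranges over the entire vocabulary.

Yu, Li and Zhang (2025) keep only the teacher's top-$p$ tokens. Their main result (their Proposition 4) bounds the loss in optimal soft $Q$-values by
$$\kappa(p)=\frac{\gamma}{1-\gamma}\log\frac1p .$$
This guarantee has two limitations. (i) It grows linearly with the horizon. At their experimental setting, $\gamma=0.99$ and $p=0.8$, it is about $22$. (ii) It covers only rewards for which the teacher is exactly optimal, while an IRL algorithm has to compare many other rewards.

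The tail of the teacher's distribution has received much attention. Anshumann et al. (2025) sample sparse targets. Huang and Wei (2026), Yang et al. (2026) and Pettyjohn et al. (2026) combine an exact head with a sampled tail, and Zhang and Li (2026) match distributions on sampled candidate sets. Their guarantees concern a loss or gradient at one prefix, and do not control the fixed point of a Bellman equation.

Sampled backups are also familiar in planning (Kearns et al. 2002; Hubert et al. 2021). For soft backups with sampled actions, Meunier et al. (2025) obtain bounds independent of the number of actions. They allow stochastic transitions, but their bounds deteriorate as $\gamma\to1$.

This leaves a basic question: must a reduced action space pay for the horizon at all? We show that it need not. The states of a language model form a tree, so independent errors in different branches average out. This mechanism underlies the tree-size estimator of Purdom (1978) and the non-degeneracy of multiplicative cascades (Kahane and Peyrière 1976; Derrida and Spohn 1988). Our sampling rule is also known. Our contributions are the guarantees: a horizon-free bound on discounted soft values and true returns (Proposition 5), a deterministic bound uniform over states and rewards (Proposition 6), and matching lower bounds (Proposition 7).

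## 2 Preliminaries

**MDP notations.** The action space $\mathcal A$ is a finite vocabulary. A state is a prompt $s_0$ followed by a finite string of tokens, and action $a$ leads from $s$ to the concatenation $sa$. Rewards $r(s,a)$ are bounded and $\gamma\in(0,1)$. We call this MDP $\mathcal M$. The norm $\|\cdot\|_\infty$ ranges over all state-action pairs, so it dominates the supported norm of Yu et al.

**Soft value functions.** The optimal soft values and policy for $r$ are given by
$$Q_r(s,a)=r(s,a)+\gamma V_r(sa),\qquad V_r(s)=\log\sum_a e^{Q_r(s,a)},\qquad \pi_r(a|s)=e^{Q_r(s,a)-V_r(s)}.$$

**Teacher.** The teacher $\pi^\star$ has probabilities bounded away from zero, as does any policy that is optimal for a bounded reward. For $p\in(0,1)$, the top-$p$ set $\mathcal A_p^\star(s)$ is the smallest set of most probable tokens with teacher mass at least $p$. The *mismatch* of a reward is
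$$B(r)=\sup_s\max_{a,a'}\left(\log\frac{\pi_r(a|s)}{\pi^\star(a|s)}-\log\frac{\pi_r(a'|s)}{\pi^\star(a'|s)}\right).$$

**Remark on $B(r)$.** The assumption of Yu et al. is $B(r)=0$. If $B(r)\le B$, then at each state the ratios $\pi_r/\pi^\star$ lie in an interval $[m,e^Bm]$ that contains $1$. This is a two-sided form of action-level coverage (Golowich et al. 2026).

## 3 Method

### 3.1 Notation Setup

We allow a reduced MDP to weight the tokens it keeps.

**Definition 1 (weighted MDP).** Let $w(s,a)\ge0$. The *candidates* at $s$ are the tokens with $w(s,a)>0$. We require that each state has a candidate and that $\log w$ is bounded on candidates. The optimal values and policy of the weighted MDP are given by
$$\bar Q_r(s,a)=r(s,a)+\gamma\bar V_r(sa),\qquad \bar V_r(s)=\log\sum_a w(s,a)e^{\bar Q_r(s,a)},\qquad \bar\pi_r=w\,e^{\bar Q_r-\bar V_r}.$$

Thus $\bar V_r$ and $\bar\pi_r$ solve an ordinary soft MDP on the candidates, with reward $r+\log w$. The top-$p$ MDP $\mathcal M_p$ of Yu et al. takes $w$ to be the indicator of $\mathcal A_p^\star(s)$.

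**Proposition 1 (gap recursion).** *Let $D=\bar V_r-V_r$. Then $\bar Q_r(s,a)-Q_r(s,a)=\gamma D(sa)$, and $D$ is the unique bounded solution of*
$$e^{D(s)}=\sum_a w(s,a)\,\pi_r(a|s)\,e^{\gamma D(sa)}.\tag{1}$$
*In particular, if $B(r)=0$ and every top-$p$ set has mass exactly $p$, then $Q_r-\bar Q_r\equiv\kappa(p)$ in $\mathcal M_p$.*

So the bound $\kappa(p)$ can be improved only by changing the reduced MDP. Rescaling the head by $1/p$ would repair the values in this example. However, no fixed choice of weights works for all nearby rewards.

**Proposition 2 (fixed weights).** *Suppose that $w$ discards teacher mass at least $m>0$ at every state. For every $B>0$, some reward with $B(r)\le B$ has*
$$\|Q_r-\bar Q_r\|_\infty\ge\frac{\gamma}{2(1-\gamma)}\log\big(1+m(e^B-1)\big).$$

We must therefore randomize the candidates or adapt them to a reward class. The next definition serves both purposes. Throughout, $k\ge1$ is an integer and
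$$\vartheta=(1-p)/k .$$

**Definition 2 (top-$(p,k)$ MDP).** Set $q(s,a)=1$ on $\mathcal A_p^\star(s)$. If at most $k$ tokens remain, set $q=1$ on them too, and $\theta(s)=0$. Otherwise set $q(s,a)=\min\{1,\pi^\star(a|s)/\theta(s)\}$ on them, with $\theta(s)$ chosen so that these values sum to $k$.

A *rounding* is a $\{0,1\}$-valued $X$ that equals $1$ wherever $q=1$ and satisfies $\sum_aX(s,a)=\sum_aq(s,a)$ for all $s$. The MDP $\mathcal M_{p,k}$ has weights $w=X/q$.

Each state of $\mathcal M_{p,k}$ has at most $|\mathcal A_p^\star(s)|+k$ candidates.

**Definition 3 (pivotal rounding).** Independently at each state, start from $x=q(s,\cdot)$. While two coordinates $x_a,x_{a'}$ are fractional, consider the segment of $[0,1]^2$ on which their sum is unchanged. Move them to a random endpoint of this segment, preserving their expectations. The final vector is $X(s,\cdot)$.

**Remark on $\mathcal M_{p,k}$.** The inclusion probabilities are those of Fearnhead and Clifford (2003), and the weights are those of Horvitz and Thompson (1952). The rounding is due to Deville and Tillé (1998) and Srinivasan (2001). The construction uses only the teacher, and it gives $\mathbb E\,w(s,a)=1$.

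Since $\bar Q_r$ includes the bonus $\log w$, it is not itself a return in $\mathcal M$. We therefore also track the true return.

**Definition 4 (mixture policy).** Starting from $s$, draw $\mathcal M_{p,k}$ once by pivotal rounding and follow its optimal policy $\bar\pi_r$. Let $P_s$ be the law of the generated text, averaged over the draw. Its next-token conditionals form a policy, whose soft value in the original MDP is
$$V_r^{\rm mix}(s)=\mathbb E_{P_s}\sum_{t\ge0}\gamma^t\big[r(S_t,A_t)-\log P_s(A_t|S_t)\big].$$
Set $Q_r^{\rm mix}(s,a)=r(s,a)+\gamma V_r^{\rm mix}(sa)$.

Our question is now precise: **how much is lost by solving $\mathcal M_{p,k}$ in place of $\mathcal M$, and does the loss grow with the horizon?**

### 3.2 Optimality in $\mathcal M_{p,k}$

In Propositions 3–5 the rounding is pivotal, $B(r)\le B$, and $k>e^B(1-p)$. Define
$$\kappa_B=\frac{24\,(1+B)\sinh^2(B/2)}{(1-e^B\vartheta)^2}\cdot\frac{1-p}{k}.$$

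We begin with the undiscounted version of (1), which is linear:
$$M_0\equiv1,\qquad M_{n+1}(s)=\sum_a w(s,a)\pi_r(a|s)M_n(sa).$$
A state adds noise to this recursion only when it splits probability among several tokens. The same split averages the noise arriving from below. The next result shows that the two effects balance at every depth.

**Proposition 3 (gamma domination).** *Let $B>0$ and $v=\kappa_B/3$. For all $n$, $s$ and $\lambda\ge0$,*
$$\mathbb E\,e^{-\lambda M_n(s)}\le(1+v\lambda)^{-1/v}.$$
*Consequently $\mathbb E M_n(s)^2\le1+v$ and $-\mathbb E\log M_n(s)\le v$.*

Next we relate the reduced values to true returns.

**Proposition 4 (sandwich for the mixture).** *Pointwise, $\mathbb E\bar V_r\le V_r^{\rm mix}\le V_r$, and hence $\mathbb E\bar Q_r\le Q_r^{\rm mix}\le Q_r$.*

A Cauchy–Schwarz argument transfers Proposition 3 to every discount factor and gives our main result.

**Proposition 5 (horizon-free sub-optimality).** *For every $\gamma\in(0,1)$,*
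$$\|Q_r-Q_r^{\rm mix}\|_\infty\le\|Q_r-\mathbb E\bar Q_r\|_\infty\le\kappa_B,\qquad \sup_{s,a}\mathbb E\,|Q_r(s,a)-\bar Q_r(s,a)|\le\kappa_B+\sqrt{8\kappa_B}.$$
*The same bounds hold for the state values.*

In the setting of Yu et al., $B=0$, and a single extra token already makes the gap zero. For $p=0.8$, $k=10$ and $B=1$, we have $\kappa_B<0.3$ at every $\gamma$. In comparison, $\kappa(p)\approx22$ at $\gamma=0.99$, and that bound requires $B=0$.

Proposition 5 averages over the draw. If the reward is known to lie in a finite class, one fixed MDP is accurate at all of the infinitely many states.

**Proposition 6 (uniform bound).** *Let $\mathcal R$ be a set of $N$ rewards with $B(r)\le B$. Suppose that $k\ge e^{B+1}(1-p)$ and*
$$\varepsilon:=1000\,(e^B-1)e^{3B}\sqrt{\frac{(1-p)\log(2N)}{k}}\le1 .$$
*Then some rounding satisfies $\|V_r-\bar V_r\|_\infty\le\varepsilon$ and $\|Q_r-\bar Q_r\|_\infty\le\varepsilon$ for all $r\in\mathcal R$.*

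The lower bounds below allow arbitrary candidates and arbitrary weights.

**Proposition 7 (lower bounds).** *There is an absolute constant $\zeta>0$ with the following property. Let $p\in[1/2,1)$, $B>0$ and $k\ge e^B(1-p)$. There is a teacher with one-token top-$p$ sets such that, for all $\gamma$ sufficiently close to $1$ and every token $a$, the following hold for weights $w$ with at most $k+1$ candidates per state.*

*(i) For every law of $w$, some reward with $B(r)\le B$ has*
$$\mathbb E\,|Q_r(s_0,a)-\bar Q_r(s_0,a)|\ge\zeta\sinh(B/2)\sqrt\vartheta .$$
*If the weights have mean one and are independent across states, then also $Q_r(s_0,a)-\mathbb E\bar Q_r(s_0,a)\ge\zeta\sinh^2(B/2)\,\vartheta$.*

*(ii) If $(20/\vartheta)^6\le N\le e^{8/\vartheta}$, there is a class $\mathcal R$ of at most $N$ rewards with $B(r)\le B$ such that every $w$ has*
$$\max_{r\in\mathcal R}|Q_r(s_0,a)-\bar Q_r(s_0,a)|\ge\zeta\tanh(B/2)\sqrt{\vartheta\log N}.$$

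For $k\ge2e^B(1-p)$, the two bounds on $\bar Q_r$ in Proposition 5 are therefore tight in $p$, $k$ and $B$, up to a factor $O(1+B)$. For fixed $B>0$, Proposition 6 is tight in $p$, $k$ and $N$ on the range covered by both statements.

In summary: **the number of extra tokens needed is determined by the tail mass, the mismatch and the target accuracy. It does not grow with the horizon or the vocabulary.**

## 4 Implementation

The construction changes only the mask applied to the logits.

> **Algorithm 1: Top-$(p,k)$ soft backup at a state $s$**
>
> 1. On the first visit to $s$, compute $q(s,\cdot)$ from the teacher (Definition 2).
> 2. Round it to $X(s,\cdot)$ (Definition 3) and store the result for later visits.
> 3. Add $-\log q(s,a)$ to $\bar Q(s,a)$ where $X(s,a)=1$, and mask the other tokens.
> 4. Return the log-sum-exp as $\bar V(s)$ and the softmax as $\bar\pi(\cdot|s)$.

**Inverse RL in the reduced MDP.** Let $\rho^\star$ be the teacher's discounted occupancy measure and $\psi$ any regularizer. Maximum-entropy IRL maximizes
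$$\mathcal L(r)=\langle\rho^\star,r\rangle-V_r(s_0)-\psi(r).$$
Let $\bar{\mathcal L}$ be the same objective with $\bar V_r$ in place of $V_r$. On any class of rewards with $B(r)\le B$, finite or not, Propositions 4 and 5 give $0\le\mathbb E\bar{\mathcal L}-\mathcal L\le\kappa_B$. A maximizer of $\mathbb E\bar{\mathcal L}$ over the class is thus $\kappa_B$-optimal for the full-vocabulary objective. Likewise, in the fixed MDP of Proposition 6, a maximizer of $\bar{\mathcal L}$ over $\mathcal R$ is $2\varepsilon$-optimal. A bound for teacher-optimal rewards alone implies neither conclusion.

**Remark on parameterization.** Proposition 5 concerns a reward that does not depend on the draw. If one $Q$-network is held fixed across draws, as in inverse soft $Q$-learning, its implicit reward does depend on the draw. We make no claim about that variant.

## 5 Conclusion

The horizon factor is unavoidable for the top-$p$ MDP, but it disappears once a few reweighted tail tokens are added, and the resulting value errors have optimal rates. The analysis relies on deterministic, tree-structured transitions and on a worst-case mismatch $B$, which may be large for real models. Proposition 6 is an existence result, and we have not optimized its constant or its dependence on $B$. We report no experiments.

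## References

- Anshumann et al. 2025. Sparse logit sampling: Accelerating knowledge distillation in LLMs. *ACL*.
- Derrida, B., and Spohn, H. 1988. Polymers on disordered trees, spin glasses, and traveling waves. *J. Stat. Phys.*
- Deville, J.-C., and Tillé, Y. 1998. Unequal probability sampling without replacement through a splitting method. *Biometrika*.
- Doerr, B. 2006. Generating randomized roundings with cardinality constraints and derandomizations. *STACS*.
- Fearnhead, P., and Clifford, P. 2003. On-line inference for hidden Markov models via particle filters. *JRSS B*.
- Garg, D., et al. 2021. IQ-Learn: Inverse soft-Q learning for imitation. *NeurIPS*.
- Giannopoulos, A., and Hartzoulaki, M. 2002. Random spaces generated by vertices of the cube. *Discrete Comput. Geom.*
- Golowich, N., et al. 2026. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.
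- Hinton, G., Vinyals, O., and Dean, J. 2015. Distilling the knowledge in a neural network. arXiv:1503.02531.
- Horvitz, D., and Thompson, D. 1952. A generalization of sampling without replacement from a finite universe. *JASA*.
- Huang, H., and Wei, H. 2026. Tail-aware top-$k$ on-policy distillation. arXiv:2608.14728.
- Hubert, T., et al. 2021. Learning and planning in complex action spaces. *ICML*.
- Kahane, J.-P., and Peyrière, J. 1976. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.*
- Kearns, M., Mansour, Y., and Ng, A. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
- Kim, Y., and Rush, A. 2016. Sequence-level knowledge distillation. *EMNLP*.
- Klein, P., and Young, N. 1999. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *IPCO*.
- Lovász, L., Spencer, J., and Vesztergombi, K. 1986. Discrepancy of set-systems and matrices. *European J. Combin.*
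- Meunier, M., Reisinger, C., and Zhang, Y. 2025. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.
- Pettyjohn, J., et al. 2026. Interpreting language model hidden states at scale. arXiv:2608.10260.
- Purdom, P. 1978. Tree size by partial backtracking. *SIAM J. Comput.*
- Rüschendorf, L., and Schopp, E.-M. 2007. Exponential bounds and tails for additive random recursive sequences. *DMTCS*.
- Srinivasan, A. 2001. Distributions on level-sets with applications to approximation algorithms. *FOCS*.
- Yang, P., et al. 2026. ResOPD: Tail residualization for sparse on-policy distillation. arXiv:2610.04882.
- Yu, Z., Li, S., and Zhang, X. 2025. Language model distillation: A temporal difference imitation learning perspective. arXiv:2505.20335.
- Zhang, Y., and Li, Y. 2026. Distillation without completion: Decoupling on-policy distillation from full vocabularies and full rollouts. arXiv:2612.07748.
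- Ziebart, B., et al. 2008. Maximum entropy inverse reinforcement learning. *AAAI*.

# Technical Appendix

## A Omitted Proofs

For $\mathcal M_{p,k}$ we write
$$\mathcal U(s)=\{a:q(s,a)<1\},\qquad k(s)=\sum_{a\in\mathcal U(s)}q(s,a),\qquad c_r(s,a)=\frac{\pi_r(a|s)}{q(s,a)}.$$
The number $k(s)$ is an integer, and $\mathcal U(s)$ has teacher mass $\tau(s)=k(s)\theta(s)$. Definition 2 gives $\theta(s)\le\vartheta$. On $\mathcal U(s)$ we have $c_r=\theta(s)\pi_r/\pi^\star$. Hence, if $B(r)\le B$ and $a,a'\in\mathcal U(s)$,
$$c_r(s,a)\le e^B\theta(s),\qquad c_r(s,a)\le e^Bc_r(s,a'),\qquad |c_r(s,a)-c_r(s,a')|\le(e^B-1)\theta(s).\tag{2}$$

### A.1 Proposition 1

*Proof.* Subtracting the equations for $\bar Q_r$ and $Q_r$ gives the first identity. Then $e^{\bar V_r-V_r}=\sum_aw\,e^{Q_r-V_r}e^{\bar Q_r-Q_r}$ gives (1). The logarithm of the right side of (1) is a $\gamma$-contraction in $D$, so the bounded solution is unique. In the special case, the constant $D=\log p/(1-\gamma)$ solves (1). ∎

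### A.2 Proposition 2

*Proof.* Let $m(s)\ge m$ be the discarded mass, and choose $b(s)\in[0,B]$ with $m(s)(e^{b(s)}-1)=m(e^B-1)$. Put $r_0=\log\pi^\star$ and $r_1=r_0+b(s)\mathbf 1\{w(s,a)=0\}$. Then
$$V_{r_0}\equiv0,\qquad V_{r_1}\equiv\frac{\log(1+m(e^B-1))}{1-\gamma}.$$
Both value functions are constant, so both mismatches are at most $B$. The two rewards agree on candidates, so $\bar V_{r_0}=\bar V_{r_1}$. At any state $sa$, one of the two gaps $|D(sa)|$ is therefore at least $V_{r_1}/2$. Proposition 1 finishes the proof. ∎

### A.3 Proposition 3

*Proof.* We first record a standard property of pivotal rounding. For $f_a\ge0$, the function $\Phi(x)=\prod_a(1-x_a(1-e^{-f_a}))$ is concave along every rounding step. Thus $\mathbb E\Phi(X)\le\Phi(q)$. Using $1-e^{-f}\ge f/(1+f)$, we get
$$\mathbb E\,e^{-\sum_aX_af_a}\le\exp\Big(-\sum_a\frac{q_af_a}{1+f_a}\Big).\tag{3}$$

We bound the Laplace transform by induction on $n$, a common method for random recursions (see Rüschendorf and Schopp 2007). The case $n=0$ is $\log(1+v\lambda)\le v\lambda$. For the inductive step, fix $s$ and $\lambda>0$. Write
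$$\alpha=1/v,\qquad c_a=c_r(s,a),\qquad u(c)=\log(1+v\lambda c),\qquad L=u(1).$$
The subtrees below $s$ are independent of each other and of $X(s,\cdot)$, so
$$\mathbb E\,e^{-\lambda M_{n+1}(s)}\le\mathbb E\exp\Big(-\alpha\sum_aX_au(c_a)\Big).$$
We must bound the right side by $e^{-\alpha L}$.

For $a\notin\mathcal U(s)$, concavity gives $X_au(c_a)\ge\pi_r(a|s)L$. This settles the case $\mathcal U(s)=\emptyset$. Otherwise let $c_0=\min_{\mathcal U(s)}c_a$ and $u_0=u(c_0)$, and put $f_a=u(c_a)-u_0\ge0$ on $\mathcal U(s)$. Since $X$ and $q$ have the same sum on $\mathcal U(s)$, (3) gives
$$\mathbb E\exp\Big(-\alpha\sum_{\mathcal U(s)}X_au(c_a)\Big)\le\exp\Big(-\alpha\sum_{\mathcal U(s)}q_a\Big[u_0+\frac{f_a}{1+\alpha f_a}\Big]\Big).$$
As $q_ac_a=\pi_r(a|s)$, it suffices to show that each bracket is at least $c_aL$.

Fix $a\in\mathcal U(s)$ and abbreviate $c=c_a<1$, $u=u(c_a)$ and $f=f_a$. Set $h=cL-u_0$ and $g=f-h=u-cL$. We may assume $h>0$, since otherwise there is nothing to prove. The required inequality is then $g\ge\alpha fh$.

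By concavity and (2), $u_0\ge e^{-B}u\ge e^{-B}cL$. With $\beta=1-e^{-B}$, this gives $f\le\beta u$ and $h\le\beta cL$. Hence
$$fh\le\beta^2c\,uL.\tag{4}$$
Since $\sinh(y)/y$ is increasing, for $0<y\le L$ we have
$$\frac{e^y-1}{e^L-1}\le\frac yL\,e^{-(L-y)/2}.\tag{5}$$
We apply (5) twice.

- At $y=cL>u_0$, the left side exceeds $c_0\ge e^{-B}c$. Therefore $L<2B/(1-c)$, and $2+L\le2(1+B)/(1-c)$.
- At $y=u$, the left side equals $c$. Therefore $u\ge cL(1+(L-u)/2)$, that is, $2g\ge cL(L-u)$. Adding $Lg=uL-cL^2$ gives $(2+L)g\ge(1-c)uL$.

Combining these with (4),
$$g\ge\frac{(1-c)^2}{2(1+B)\beta^2c}\,fh\ge\alpha fh .$$
The last step uses $c\le e^B\vartheta$ and $\beta^2e^B=4\sinh^2(B/2)$. This completes the induction.

The variable $M=M_n(s)$ is bounded and has mean one. Comparing second-order terms as $\lambda\downarrow0$ gives $\mathbb EM^2\le1+v$.

Finally, $(1+v\lambda)^{-1/v}$ is the Laplace transform of a gamma variable $G$ with mean one and shape $\alpha$. The identity $-\log x=\int_0^\infty(e^{-\lambda x}-e^{-\lambda})\,d\lambda/\lambda$ yields
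$$-\mathbb E\log M\le-\mathbb E\log G=\log\alpha-\frac{\Gamma'(\alpha)}{\Gamma(\alpha)}\le\frac1\alpha .$$
The last inequality holds because convexity of $\log\Gamma$ gives $\Gamma'(\alpha)/\Gamma(\alpha)+1/\alpha=\Gamma'(\alpha+1)/\Gamma(\alpha+1)\ge\log\alpha$. ∎

### A.4 Proposition 4

*Proof.* The inequality $V_r^{\rm mix}\le V_r$ is the optimality of $V_r$.

For a continuation $y$ of $s$, let $r(y)$ be the undiscounted sum of its rewards, $W(y)$ the product of its weights, and $\bar P(y)$ its probability under $\bar\pi_r$. The value $\bar V_r(s)$ is the soft return of $\bar\pi_r$ for the reward $r+\log w$. Writing $\gamma^t=(1-\gamma)\sum_{n>t}\gamma^{n-1}$, we obtain
$$\bar V_r(s)=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\sum_{|y|=n}\bar P(y)\Big[r(y)+\log\frac{W(y)}{\bar P(y)}\Big],$$
where terms with $\bar P(y)=0$ vanish. The same formula with $(P_s(y),1)$ in place of $(\bar P(y),W(y))$ gives $V_r^{\rm mix}(s)$.

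By definition $\mathbb E\bar P(y)=P_s(y)$, and by independence $\mathbb EW(y)=1$. The map $(P,W)\mapsto P\log(W/P)$ is jointly concave, so Jensen's inequality gives $\mathbb E\bar V_r(s)\le V_r^{\rm mix}(s)$. ∎

### A.5 Proposition 5

*Proof.* Every rounding satisfies $\sum_aw(s,a)\pi^\star(a|s)=1-\tau(s)+k(s)\theta(s)=1$. If $B=0$, then $D\equiv0$ solves (1), and Proposition 4 gives the claim. Now let $B>0$ and $v=\kappa_B/3$. Define
$$Z_0\equiv1,\qquad Z_{n+1}(s)=\sum_aw(s,a)\pi_r(a|s)Z_n(sa)^\gamma .$$
Since $\sum_aw\pi_r\in[e^{-B},e^B]$, we have $|\log Z_n|\le B/(1-\gamma)$. By contraction, $\log Z_n\to D$. Independence, Jensen's inequality and induction give $\mathbb EZ_n\le1$, so $\mathbb Ee^{D(s)}\le1$.

We claim that $\mathbb E[M_n(s)^2/Z_n(s)]\le1+v$ for all $n$ and $s$. This is clear for $n=0$. By Cauchy–Schwarz and the inequality $z^{-\gamma}\le\gamma/z+1-\gamma$,
$$\frac{M_{n+1}(s)^2}{Z_{n+1}(s)}\le\sum_aw\pi_r\frac{M_n(sa)^2}{Z_n(sa)^\gamma}\le\sum_aw\pi_r\Big[\gamma\frac{M_n(sa)^2}{Z_n(sa)}+(1-\gamma)M_n(sa)^2\Big].$$
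Each bracket is independent of $w(s,\cdot)$. It has mean at most $1+v$ by the induction hypothesis and Proposition 3. Since $\sum_a\mathbb E[w]\pi_r=1$, the claim follows.

Jensen's inequality and Proposition 3 now give
$$-\mathbb E\log Z_n(s)\le\log(1+v)-2\,\mathbb E\log M_n(s)\le3v .$$
Letting $n\to\infty$, the quantity $\delta=-\mathbb ED(s)$ lies in $[0,\kappa_B]$.

Write $D=D(s)$. Since $\mathbb Ee^D\le1$, we have $\frac12\mathbb E(D_+)^2\le\mathbb E[e^D-1-D]\le\delta$. Therefore
$$\mathbb E|D|=\delta+2\,\mathbb ED_+\le\delta+\sqrt{8\delta}.\tag{6}$$
Propositions 1 and 4 turn these bounds into the stated ones. ∎

### A.6 Proposition 6

*Proof.* The case $B=0$ was treated in A.5, so let $B>0$. Put
$$C=e^B,\qquad\eta=\frac1{2C},\qquad\nu=\frac{1}{2C^2},\qquad\hat\pi=\frac{\pi^\star}{q}.$$
By assumption $\theta(s)\le1/(eC)$, so $\hat\pi$ and $c_r$ are at most $1$. We write $u\succeq s$ if $u$ equals or extends $s$. In that case $\hat\pi(s\to u)$ and $c_r(s\to u)$ denote products along the path.

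**Step 1: reduction to a finite undiscounted problem.** Fix a root $o$ and a depth $T$. Call a state *live* if it is reached from $o$ by at most $T$ candidates, and a *leaf* if exactly $T$ are used. Let $M_r=Z_r=1$ at leaves. At other live states let
$$M_r(s)=\sum_aX(s,a)c_r(s,a)M_r(sa),\qquad Z_r(s)=\sum_aX(s,a)c_r(s,a)Z_r(sa)^\gamma .$$
We will find a rounding such that, with $x=0.4\,\varepsilon$,
$$|M_r(s)-1|\le x\quad\text{for all live $s$ and all $r\in\mathcal R$.}\tag{7}$$

Given (7), induction from the leaves yields $M_r/(1+x)\le Z_r\le M_r/(1-x)$. Indeed, the lower bound is at most $1$ and the upper bound is at least $1$, so both remain valid for $Z_r^\gamma$. Hence
$$|\log Z_r|\le\log\frac{1+x}{1-x}\le\frac{2x}{1-x^2}\le\varepsilon .$$

Extend each rounding arbitrarily to the other states and let $T\to\infty$. Along a subsequence, the rounding at each state is eventually constant. Let $D$ be the gap for the limit rounding. If the depth-$T$ rounding agrees with the limit for $m$ generations below a live state $s$, all above the leaves, then contraction gives $|\log Z_r(s)-D(s)|\le\gamma^m(\varepsilon+\|D\|_\infty)$. Thus $|D|\le\varepsilon$ at every state reachable from $o$ through candidates.

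These values of $D$ depend only on the rounding at such reachable states. We may therefore start with $o=s_0$ and repeat the construction with each discarded child as a new root. This covers all states. It remains to prove (7).

**Step 2: levels and chains.** Define the level $\ell(u)=\lfloor-\eta^{-1}\log\hat\pi(o\to u)\rfloor$, which is nondecreasing along paths. If $\ell(sa)=\ell(s)$, then $\hat\pi(a|s)>e^{-\eta}>1/2$. Such a token is outside $\mathcal U(s)$, where $\hat\pi=\theta(s)$. It is therefore always a candidate, and it is unique. This has two consequences.

- The live states of level at most $n$ are determined by the rounding at levels below $n$.
- The live states of one level split into maximal paths, which we call *chains*. The first states of these chains, their *tops*, are pairwise incomparable.

Let $s_1,\dots,s_m$ be a chain with $s_{l+1}=s_la_l$. Then $\sum_{l<m}(1-\pi^\star(a_l|s_l))\le-\log\hat\pi(s_1\to s_m)\le\eta$. Since $a_l\notin\mathcal U(s_l)$ and $1-\pi_r\le C(1-\pi^\star)$,
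$$\sum_{l\le m}\tau(s_l)\le2,\qquad c_r(s_1\to s_l)\ge1-C\eta=\tfrac12 .\tag{8}$$

We also have $c_r\le\hat\pi^{1/C}$ for every token. Outside $\mathcal U(s)$, the mismatch bound and Bernoulli's inequality give
$$\frac1{\pi_r}\ge1+\frac1C\Big(\frac1{\pi^\star}-1\Big)\ge\Big(\frac1{\pi^\star}\Big)^{1/C}.$$
On $\mathcal U(s)$ we have $c_r\le C\theta\le\theta^{1/C}$, because $\theta\le1/(eC)$ and $\log C\le C-1$. Consequently,
$$c_r(s\to u)\le e^{-\nu(\ell(u)-\ell(s)-1)}.\tag{9}$$

**Step 3: one level at a time.** Let $\xi_r(u)=\sum_a(X(u,a)-q(u,a))c_r(u,a)$ at live non-leaves, and $\xi_r=0$ at leaves. Unrolling the recursion gives
$$M_r(s)=1+\sum_{n\ge\ell(s)}\Delta_r^n(s),\qquad\Delta_r^n(s)=\sum_{\text{live }u\succeq s,\ \ell(u)=n}c_r(s\to u)\,\xi_r(u).$$
We round the levels $n=0,1,\dots$ in order. We ensure that, for all $r$ and all live $s$ with $j=n-\ell(s)\ge0$,
$$|\Delta_r^n(s)|\le b_j:=20(C-1)\sqrt{\vartheta\log(2N)}\,\sqrt{j+3}\;e^{-\nu j/2}.\tag{10}$$
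This implies (7). Indeed, Cauchy–Schwarz gives
$$\sum_{j\ge0}\sqrt{j+3}\,e^{-\nu j/2}\le\sqrt3\,(1-e^{-\nu/2})^{-3/2}\le\sqrt3\,(5C^2)^{3/2}\le20C^3,$$
so $\sum_jb_j\le x$.

Suppose that the levels below $n$ have been rounded, and let $s$ be live with level $n-j$, $j\ge1$. Unroll the recursion only until it reaches a leaf or a level at least $n$. This shows that the tops $u\succeq s$ of level $n$ satisfy
$$\sum_uc_r(s\to u)\le1+\sum_{n'<n}\Delta_r^{n'}(s)\le1.4 .$$
Together with (8) and (9), this gives
$$\sum_{\text{live }u\succeq s,\ \ell(u)=n}c_r(s\to u)^2\,\tau(u)\le2\cdot1.4\,e^{-\nu(j-1)}\le8e^{-\nu j}.\tag{11}$$
By (8), the final bound also holds for $j=0$.

We round the live non-leaves of level $n$ one binary digit at a time, following Lovász et al. (1986) and Doerr (2006). First round each $q(u,\cdot)$ up or down to multiples of $2^{-I}$, preserving its sum. Choose $I$ so large that this contributes at most $b_j/40$ to each of the finitely many quantities in (10).

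Then perform rounds $i=I,\dots,1$. At the start of round $i$, all entries are multiples of $2^{-i}$. At a state $u$, the number of odd multiples is even and at most $2^ik(u)$. Pair them up. For each pair choose a sign $\sigma$, add $\sigma2^{-i}$ to one entry, and subtract it from the other. The entries stay in $[0,1]$ and become multiples of $2^{-i+1}$. After round $1$ they form a rounding.

By (2), each pair changes $\xi_r(u)$ by $\sigma f$ with $|f|\le2^{-i}(C-1)\theta(u)$. The sum of $f^2$ over the pairs at $u$ is thus at most $2^{-i-1}(C-1)^2\vartheta\,\tau(u)$.

Let $S_r(s)$ be the contribution of round $i$ to $\Delta_r^n(s)$. It is linear in the signs. Let $A_r(s)$ be the sum of its squared coefficients. By (11),
$$A_r(s)\le W_j:=4\cdot2^{-i}(C-1)^2\vartheta\,e^{-\nu j}.$$
Step 4 provides signs such that, for all $r$ and all live $s$ of level $n-j$, $j\ge0$,
$$|S_r(s)|\le t_j:=4\sqrt{W_j\log(2^{j+3}N)}.\tag{12}$$
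Since $\log(2^{j+3}N)\le(j+3)\log(2N)$, we have $t_j\le0.4\cdot2^{-i/2}b_j$. As $\frac1{40}+0.4\sum_{i\ge1}2^{-i/2}<1$, (10) follows.

**Step 4: choosing the signs.** Let $K_{-1}=1$ and $K_j=K_{j-1}/(1-2^{-j-2})$, so that $K_j\le2$ for all $j$. Consider a chain $s_1,\dots,s_m$ of level $n-j$. By induction on $j$, we construct a law for the signs at or below $s_1$ with three properties:

- (a) It is invariant under negating all signs.
- (b) Almost surely, (12) holds at every live $s\succeq s_1$ of level at most $n$.
- (c) $\mathbb Ee^{zS_r(s_1)}\le\exp(z^2K_jA_r(s_1)/2)$ for all $z\in\mathbb R$ and $r\in\mathcal R$.

We start from a product law. If $j=0$, take independent uniform signs. If $j\ge1$, take the product of the laws already built for the chains whose tops are children of $s_1,\dots,s_m$. This law satisfies (a). It also satisfies (c) with $K_{j-1}$ in place of $K_j$, because squared coefficients add over independent parts.

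Let $Y_l$ be the contribution to $S_r(s_1)$ of the pairs at $s_l$ and of the subtrees leaving the chain at $s_l$. The $Y_l$ are independent and symmetric, and
$$c_r(s_1\to s_l)\,S_r(s_l)=Y_l+\dots+Y_m .$$
Apply Doob's maximal inequality to the exponentials of these partial sums. With (8), this gives
$$\Pr\Big(\max_l|S_r(s_l)|>t_j\Big)\le2\exp\Big(-\frac{(t_j/2)^2}{4W_j}\Big)=\frac{2^{-j-2}}N .$$
The event $\mathcal E$ that (12) holds along the chain for all $r$ therefore has probability at least $1-2^{-j-2}$. It is invariant under negation.

Condition on $\mathcal E$. Then (a) and (b) hold. For (c), write $S=S_r(s_1)$ and $A=A_r(s_1)$. Symmetry and Bernoulli's inequality give
$$\mathbb E[e^{zS}\mid\mathcal E]=1+\mathbb E[\cosh(zS)-1\mid\mathcal E]\le1+\frac{e^{z^2K_{j-1}A/2}-1}{1-2^{-j-2}}\le e^{z^2K_jA/2}.$$
This completes the induction. The root $o$ is the top of a chain, and any sign vector in the support of its law satisfies (12). ∎

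### A.7 Proposition 7

*Proof.* Let $\mathcal A=\{0,1,\dots,4k\}$. At every state, the teacher gives probability $p$ to token $0$ and $\vartheta/4$ to each other token. Let $T=\lceil1/(1-p)\rceil$ and $d=4kT$, so that $4/\vartheta\le d\le6/\vartheta$. We take $\gamma\ge1/2$.

Index $x\in(0,\infty)^d$ by pairs $(t,b)$ with $0\le t<T$ and $1\le b\le4k$. Let $r_x=\log\pi^\star$, except that $\log x_{t,b}$ is added at the state-action pair $(s_0a0^t,b)$ for every first token $a$. The numbers $F_t=\exp V_{r_x}(s_0a0^t)$ satisfy
$$F_T=1,\qquad F_t=\frac\vartheta4\sum_bx_{t,b}+pF_{t+1}^\gamma .$$
All other states below $s_0$ have value $0$.

Suppose that the entries of $x$ lie in an interval that contains $1$ and whose endpoints have ratio $e^B$. Then all $F_t$ and $F_t^\gamma$ lie in that interval too, so $B(r_x)\le B$. As $\gamma\to1$,
$$F_0(x)\to F(x):=1+\langle\omega,x-\mathbf 1\rangle,\qquad\omega_{t,b}=p^t\vartheta/4 .$$
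The convergence is uniform over the finitely many $x$ at which we evaluate $F_0$.

Fix $a$ and $w$, and let $\mathcal D$ be the set of indices with $w(s_0a0^t,b)=0$. It contains at least $2k$ indices for each $t$. Since $p^T\le1/e$,
$$\sum_{i\in\mathcal D}\omega_i\ge\frac14,\qquad\sum_{i\in\mathcal D}\omega_i^2\ge\frac\vartheta{32}.\tag{13}$$
Let $G(x)=\exp\bar V_{r_x}(s_0a)$. This function does not depend on the coordinates in $\mathcal D$. It is also concave, because its recursion uses only nonnegative linear combinations and the map $z\mapsto z^\gamma$. The gap at $s_0a$ is $D=\log G(x)-\log F_0(x)$, and the error in $Q(s_0,a)$ is $\gamma D$.

**Part (i).** Let $C=e^B$. Draw the $x_i$ independently of each other and of $w$. Each equals $(1+C)/2$ with probability $1/(1+C)$, and $(1+C)/(2C)$ otherwise. The mean is $1$ and the variance is $\sinh^2(B/2)$.

Condition on $w$, and obtain $x'$ from $x$ by redrawing the coordinates in $\mathcal D$. Then $Y=F(x)-F(x')$ is a sum of independent symmetric terms. By (13), $\mathbb EY^2\ge\vartheta\sinh^2(B/2)/16$. Since $C\vartheta\le1$, the square of each term is at most
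$$(\vartheta/4)^2(C-1)^2\le\vartheta\sinh^2(B/2)/4\le4\,\mathbb EY^2 .$$
Thus $\mathbb EY^4\le7(\mathbb EY^2)^2$, and the Paley–Zygmund inequality gives $\Pr(Y^2\ge\mathbb EY^2/2)\ge1/28$. Markov's inequality gives $\Pr(F(x)+F(x')>112)\le1/56$. So with probability at least $1/56$,
$$|\log F(x)-\log F(x')|\ge\frac{|Y|}{112}\ge\frac{\sinh(B/2)\sqrt{\vartheta/32}}{112}.$$
For $\gamma$ close to $1$, half of this bound holds with $F_0$ in place of $F$.

We have $G(x)=G(x')$, and $x$ and $x'$ have the same law. Hence $\mathbb E|D|\ge\frac12\mathbb E|\log F_0(x)-\log F_0(x')|$. Averaging over $w$ and fixing the worst $x$ proves the first claim.

If the weights have mean one and are independent across states, then $\mathbb EZ_n\le1$ as in A.5, and Fatou's lemma gives $\mathbb Ee^D\le1$. So (6) applies. Since $\sinh(B/2)\sqrt\vartheta\le1/2$, the second claim follows from the first after decreasing $\zeta$.

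**Part (ii).** Let $m=\frac12\log N\in[1,d]$ and $\rho=\sqrt{m/d}$. We first find a set $\Sigma\subseteq\{\pm1\}^d$ with $|\Sigma|<N$ whose convex hull contains $[-\rho/8,\rho/8]^d$. Statements of this type are known (Klein and Young 1999; Giannopoulos and Hartzoulaki 2002), and we include a short proof.

Fix $y\in\{\pm1\}^d$ and let $\Lambda(\sigma)=\prod_i(1+\rho y_i\sigma_i)\ge0$. For uniform $\sigma$,
$$\mathbb E\Lambda=1,\qquad\mathbb E[\Lambda\sigma_iy_i]=\rho,\qquad\mathbb E\Lambda^2\le e^m .$$
Draw a batch of $\lceil16d^2e^m\rceil$ independent uniform vectors. By Chebyshev's inequality, for each $i$ the batch average of $\Lambda\sigma_iy_i$ is below $\rho/2$ with probability at most $1/(4d)$. By Markov's inequality, the batch average of $\Lambda$ exceeds $4$ with probability at most $1/4$. So with probability at least $1/2$, the hull of the batch contains a point $z$ with $z_iy_i\ge\rho/8$ for all $i$.

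Let $\Sigma$ be the union of $d+1$ independent batches. By a union bound, with positive probability such a point exists for every $y$. The support function of the hull is then at least $\frac\rho8\|\cdot\|_1$, so the hull contains the cube. Also $|\Sigma|\le34d^3\sqrt N\le N-1$, because $N\ge(20/\vartheta)^6$.

Now let $\beta=\tanh(B/2)$ and $\mathcal R=\{r_{\mathbf 1}\}\cup\{r_{\mathbf 1+\beta\sigma}:\sigma\in\Sigma\}$. Suppose that $|D|\le\delta$ for every reward in $\mathcal R$. Write $\frac\rho8\mathbf 1_{\mathcal D}=\sum_\sigma\mu_\sigma\sigma$ as a convex combination of $\Sigma$. Since $F_0(\mathbf 1)=1$, the two properties of $G$ give
$$e^\delta\ge G(\mathbf 1)=G\big(\mathbf 1+\tfrac{\beta\rho}8\mathbf 1_{\mathcal D}\big)\ge\sum_\sigma\mu_\sigma G(\mathbf 1+\beta\sigma)\ge e^{-\delta}\sum_\sigma\mu_\sigma F_0(\mathbf 1+\beta\sigma).$$
With $F$ in place of $F_0$, the last sum is at least $1+\beta\rho/32$ by (13). For $\gamma$ close to $1$, it is therefore at least $1+\beta\rho/64$. Hence $\delta\ge\beta\rho/256$. Since $\rho\ge\sqrt{\vartheta\log N/12}$, this proves (ii). ∎
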